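\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the subdifferential formulas\\
for a class of convex optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
An, Yao and Yen computed the subdifferential and the singular subdifferential
of the optimal value function of a control problem with a linear state
equation, a smooth convex cost of polynomial growth and a convex control
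constraint, at a parameter where an optimal solution exists. The parameter
consists of the initial state and an $L^p$ noise, $1\le p<\infty$. We derive
their formulas from the monotone convergence theorem and one integration by
parts. Their interiority, kernel and closed range assumptions are not needed.
The proof also shows that, at such a parameter, the subdifferential is always a
singleton and the singular subdifferential is $\{0\}$.

\medskip
\noindent{\bf Keywords:} Convex optimal control problem, optimal value
function, subdifferential, singular subdifferential, adjoint equation.
\end{quote}

\section{Introduction}

The adjoint variable has had two roles since the early days of optimal control.
In the Maximum Principle of Pontryagin et al.\ \cite{Pontryagin} it is a
multiplier for the state equation. In dynamic programming it measures the
sensitivity of the optimal cost to the state. For convex problems,
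Rockafellar \cite{Rockafellar} developed a duality theory in which adjoint arcs
appear as solutions of a dual problem.

\medskip
The second role belongs to the subject of differential stability. Subgradients
of optimal value functions in mathematical programming were studied by
Mordukhovich et al.\ \cite{MNY} and, under convexity, by An and Yen
\cite{AnYen}; see \cite{LMNW} for recent developments. Toan and Kien
\cite{ToanKien} and Thuy and Toan \cite{ThuyToan} treated control problems with
linear state equations by rewriting them as mathematical programs.

\medskip
An, Yao and Yen \cite[Theorems 3.1 and 3.2]{AYY} extended this approach to
convex problems with a control constraint $u\in\Uad$. Their proof has three
ingredients: an abstract theorem of An and Toan \cite{AnToan} on programs with
an operator constraint, formulas from \cite{ToanKien} for adjoints of integral
operators on the dual of a Sobolev space, and the Fr\'echet differentiability
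of the cost functional. The abstract theorem brings with it three assumptions:
$\operatorname{int}\Uad\ne\emptyset$, an inclusion between kernels, and a
closed range condition. The last two are called (A3) and (A4) in \cite{AYY}.

\medskip
The purpose of this paper is to prove both theorems of \cite{AYY} without these
ingredients and without these three assumptions. We keep only the boundedness,
convexity, smoothness and growth conditions (A1) and (A2) on the data, and the
existence of a solution at the reference parameter. The idea is to let the
control and the parameter vary together. The admissible processes then form a
convex set, and a single formula gives the slope of the cost along every
segment of this set issuing from the optimal process. The subdifferential can
be read off from that formula. No separation theorem, subdifferential calculus
or multiplier rule is involved, and neither the continuity of the cost
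functional nor that of the control-to-state map is used. It also turns out that
the normal cone condition in \cite[Theorem 3.1]{AYY} always holds. Hence the
subdifferential, described in \cite{AYY} as a singleton or the empty set, is
never empty under these assumptions.

\medskip
The individual devices are classical, and our contribution is to show that they
suffice. Convexity and an integration by parts against the adjoint arc make up
Mangasarian's sufficiency argument \cite{Mangasarian}. Reading a subgradient of
a value function as an inequality in the decision and the parameter jointly is
the usual first step for marginal functions; see, e.g., \cite[Section 7]{MNRT}.
Comparison with a feasible perturbation of the optimal process is the envelope
argument of Benveniste and Scheinkman \cite{BS}; see also Milgrom and Segal
\cite{MS}. Among related results obtained by other means, the closest one known
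to us is that of Backhoff and Silva \cite[Theorem 5.1]{BackhoffSilva}. They
compute directional derivatives of the value function of a convex stochastic
problem by identifying adjoint states with Lagrange multipliers and applying
convex perturbation theory. Moussaoui and Seeger \cite{MoussaouiSeeger} treat
problems that may have no optimal solution, a case we do not consider.

\medskip
Section 2 states the problem and two elementary facts. Section 3 contains the
theorems and their proofs. Two examples are given in Section 4.

\section{Preliminaries}

Fix $p\in[1,\infty)$, and let $q\in(1,\infty]$ satisfy $1/p+1/q=1$. We write
$W^{1,p}([0,1],\R^n)$ for the space of absolutely continuous functions with
derivative in $L^p$, and set
\[
X=W^{1,p}([0,1],\R^n),\quad U=L^p([0,1],\R^m),\quad
\Theta=L^p([0,1],\R^k),\quad W=\R^n\times\Theta .
\]
Thus $U^*=L^q([0,1],\R^m)$ and $W^*=\R^n\times L^q([0,1],\R^k)$, with the usual
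pairings. Let $\Uad\subset U$ be convex. For a parameter
$w=(\alpha,\theta)\in W$, the problem is to minimize
\begin{equation}\label{cost}
J(x,u,\theta)=g(x(1))+\int_0^1L(t,x(t),u(t),\theta(t))\,dt
\end{equation}
over the pairs $(x,u)\in X\times U$ such that
\begin{gather}
\dot x(t)=A(t)x(t)+B(t)u(t)+C(t)\theta(t)\quad\text{a.e. }t\in[0,1],
\label{state}\\
x(0)=\alpha,\qquad u\in\Uad.\label{constraints}
\end{gather}
The infimum is denoted by $V(w)$. The following two assumptions are those
of \cite{AYY}.

\begin{description}
\item[(A1)] $A$, $B$, $C$ are measurable, essentially bounded matrix functions
of sizes $n\times n$, $n\times m$, $n\times k$.

\item[(A2)] The function $g:\R^n\to\R$ is convex and $C^1$. The function
$L:[0,1]\times\R^n\times\R^m\times\R^k\to\R$ is measurable in $t$ and, for
almost every $t$, convex and $C^1$ in $(x,u,\theta)$. Moreover,
\begin{align*}
|L|&\le c_1\big(w_1(t)+\|x\|^{p_1}+\|u\|^{p_1}+\|\theta\|^{p_1}\big),\\
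\max\{\|L_x\|,\|L_u\|,\|L_\theta\|\}
&\le c_2\big(\|x\|^{p_2}+\|u\|^{p_2}+\|\theta\|^{p_2}\big)+r
\end{align*}
for some $c_1,c_2>0$, $r\ge0$, $p_1\in[0,p]$, $p_2\in[0,p-1]$ and some
nonnegative $w_1\in L^p([0,1],\R)$.
\end{description}

We use two elementary facts.

\begin{description}
\item[(F1)] Let $F$ be a measurable, essentially bounded $n\times n$ matrix
function, and let $f\in L^\rho([0,1],\R^n)$, $1\le\rho\le\infty$. For
$t_0\in[0,1]$ and $a\in\R^n$, the problem $\dot z=Fz+f$ a.e., $z(t_0)=a$, has
exactly one absolutely continuous solution on $[0,1]$; see, e.g.,
\cite[Appendix C]{Sontag}. Since $z$ is bounded, $\dot z\in L^\rho$.

\item[(F2)] Under (A2), along any $(x,u,\theta)\in X\times U\times\Theta$ the
function $L$ is integrable and $L_x,L_u,L_\theta$ belong to $L^q$. Indeed,
these functions are measurable in $t$ and continuous in the other variables, so
their compositions with $(x,u,\theta)$ are measurable. The growth bounds then
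apply, because $p_1\le p$ and $p_2q\le p$ when $p>1$. When $p=1$, we have
$p_2=0$ and the derivatives are bounded.
\end{description}

Finally, we recall the dual objects. For $\bar u\in\Uad$ and for $\bar w\in W$
with $V(\bar w)$ finite, the \emph{normal cone}, the \emph{subdifferential} and
the \emph{singular subdifferential} are
\begin{align*}
N(\bar u;\Uad)&=\{u^*\in U^*\mid \ip{u^*}{u-\bar u}\le0\ \ \forall u\in\Uad\},\\
\partial V(\bar w)&=\{w^*\in W^*\mid
\ip{w^*}{w-\bar w}\le V(w)-V(\bar w)\ \ \forall w\in W\},\\
\partial^\infty V(\bar w)&=\{w^*\in W^*\mid
\ip{w^*}{w-\bar w}\le0\ \text{ whenever }V(w)<+\infty\}.
\end{align*}
The condition in the last line says exactly that $(w^*,0)$ is normal to the
epigraph of $V$ at $(\bar w,V(\bar w))$.

\section{The main results}

Throughout this section, (A1) and (A2) hold and $(\bar x,\bar u)$ solves
\eqref{cost}--\eqref{constraints} for $\bar w=(\bar\alpha,\bar\theta)$.

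Call $\xi=(x,u,\theta)\in X\times\Uad\times\Theta$ a \emph{process} if it
satisfies \eqref{state}. Its \emph{control} is $u$ and its \emph{parameter} is
$w=(x(0),\theta)$. The processes form a convex set. By (F1), every pair
$(u,w)\in\Uad\times W$ is the control and the parameter of a process. The value
$V(w)$ is the infimum of $J$ over the processes with parameter $w$. In
particular, $V(\bar w)=J(\bar\xi)$ is finite, where
$\bar\xi=(\bar x,\bar u,\bar\theta)$.

Let $\bar L_x,\bar L_u,\bar L_\theta$ be the partial gradients of $L$ at
$(t,\bar\xi(t))$. By (F1) and (F2), there is a unique
$y\in W^{1,q}([0,1],\R^n)$ with
\begin{equation}\label{adjoint}
\dot y+A^Ty=\bar L_x\quad\text{a.e.},\qquad y(1)=-g'(\bar x(1)).
\end{equation}
Put
\begin{equation}\label{duals}
u^*=B^Ty-\bar L_u\in U^*,\qquad
\hat w^*=\big(-y(0),\ \bar L_\theta-C^Ty\big)\in W^*.
\end{equation}

Only one lemma is needed.

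\begin{lemma}\label{slope}
Let $\xi$ be a process with control $u$ and parameter $w$. As $s\downarrow0$,
the quotient
\[
Q_\xi(s)=\frac{J(\bar\xi+s(\xi-\bar\xi))-J(\bar\xi)}{s},\qquad 0<s\le1,
\]
decreases to $\ip{\hat w^*}{w-\bar w}-\ip{u^*}{u-\bar u}$.
\end{lemma}

\begin{proof}
Write $\xi-\bar\xi=(\delta x,\delta u,\delta\theta)$. By convexity, the
difference quotients of $g$, and of $L(t,\cdot)$ for almost every $t$, decrease
to the directional derivatives as $s\downarrow0$. Those of $L$ are integrable
by (F2), so monotone convergence gives
\begin{equation}\label{limit}
Q_\xi(s)\ \downarrow\ \ip{g'(\bar x(1))}{\delta x(1)}
+\int_0^1\big(\ip{\bar L_x}{\delta x}+\ip{\bar L_u}{\delta u}
+\ip{\bar L_\theta}{\delta\theta}\big)\,dt .
\end{equation}
The function $\ip{y}{\delta x}$ is absolutely continuous. By \eqref{state} and
\eqref{adjoint}, its derivative is
$\ip{\bar L_x}{\delta x}+\ip{B^Ty}{\delta u}+\ip{C^Ty}{\delta\theta}$.
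Integrating and using $y(1)=-g'(\bar x(1))$, we get
\[
\ip{g'(\bar x(1))}{\delta x(1)}+\int_0^1\ip{\bar L_x}{\delta x}\,dt
=-\ip{y(0)}{\delta x(0)}
-\int_0^1\big(\ip{B^Ty}{\delta u}+\ip{C^Ty}{\delta\theta}\big)\,dt .
\]
Substitute this into \eqref{limit} and use \eqref{duals}.
\end{proof}

The next theorem contains \cite[Theorem 3.1]{AYY}.

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}, and let $(\bar x,\bar u)$ solve
\eqref{cost}--\eqref{constraints} for $\bar w$. Let $y$ and $u^*$ be given by
\eqref{adjoint} and \eqref{duals}. Then $w^*=(\alpha^*,\theta^*)\in W^*$ belongs
to $\partial V(\bar w)$ if and only if
\begin{align}
\alpha^*&=g'(\bar x(1))+\int_0^1\bar L_x(t)\,dt-\int_0^1A^T(t)y(t)\,dt,
\label{alpha}\\
\theta^*(t)&=-C^T(t)y(t)+\bar L_\theta(t)\quad\text{a.e. }t\in[0,1],
\label{theta}
\end{align}
and $u^*\in N(\bar u;\Uad)$. Moreover, the last condition is always satisfied,
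and $\partial V(\bar w)=\{\hat w^*\}$.
\end{theorem}

\begin{proof}
Integrating \eqref{adjoint} shows that the right-hand side of \eqref{alpha} is
$-y(0)$. So \eqref{alpha} and \eqref{theta} together say that $w^*=\hat w^*$.

Since $V$ is an infimum and $V(\bar w)=J(\bar\xi)$, we have
$w^*\in\partial V(\bar w)$ if and only if
\[
\ip{w^*}{w-\bar w}\le J(\xi)-J(\bar\xi)
\]
for every process $\xi$, where $w$ is the parameter of $\xi$. For $0<s\le1$,
the triple $\bar\xi+s(\xi-\bar\xi)$ is again a process, with parameter
$\bar w+s(w-\bar w)$. It is therefore equivalent to require
$\ip{w^*}{w-\bar w}\le Q_\xi(s)$ for every process $\xi$ and every $s\in(0,1]$.
By Lemma~\ref{slope}, this means that
\begin{equation}\label{split}
\ip{u^*}{u-\bar u}\le\ip{\hat w^*-w^*}{w-\bar w}
\qquad\text{for all }(u,w)\in\Uad\times W .
\end{equation}
Taking $u=\bar u$ and $w$ arbitrary in \eqref{split} forces $w^*=\hat w^*$. For
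that $w^*$, condition \eqref{split} reads $u^*\in N(\bar u;\Uad)$. This proves
the equivalence.

Finally, let $u\in\Uad$, and let $\xi$ be the process with control $u$ and
parameter $\bar w$. The optimality of $\bar\xi$ gives $Q_\xi(s)\ge0$, so
$\ip{u^*}{u-\bar u}\le0$ by Lemma~\ref{slope}. Hence $u^*\in N(\bar u;\Uad)$.
\end{proof}

\begin{corollary}\label{gateaux}
Under the assumptions of Theorem~\ref{main}, $V$ is finite on $W$ and
G\^ateaux differentiable at $\bar w$, with derivative $\hat w^*$.
\end{corollary}

\begin{proof}
For $h\in W$, let $\xi$ be the process with control $\bar u$ and parameter
$\bar w+h$. By Theorem~\ref{main} and the definition of $V$,
\[
\ip{\hat w^*}{h}\le\frac{V(\bar w+sh)-V(\bar w)}{s}\le Q_\xi(s),
\qquad 0<s\le1 .
\]
Taking $s=1$ gives finiteness. As $s\downarrow0$, the right-hand side tends to
$\ip{\hat w^*}{h}$ by Lemma~\ref{slope}.
\end{proof}

We turn to the singular subdifferential. The following theorem contains
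\cite[Theorem 3.2]{AYY}.

\begin{theorem}\label{singular}
Under the assumptions of Theorem~\ref{main}, $\partial^\infty V(\bar w)=\{0\}$.
Equivalently, $(\alpha^*,\theta^*)\in W^*$ belongs to
$\partial^\infty V(\bar w)$ if and only if the solution
$v\in W^{1,q}([0,1],\R^n)$ of $\dot v=-A^Tv$, $v(0)=\alpha^*$, satisfies
\begin{equation}\label{sing}
\alpha^*=\int_0^1A^T(t)v(t)\,dt,\qquad \theta^*=C^Tv\ \text{ a.e.},\qquad
-B^Tv\in N(\bar u;\Uad).
\end{equation}
\end{theorem}

\begin{proof}
Every $w\in W$ is the parameter of a process with control $\bar u$, so
$V<+\infty$ on $W$. Hence $\partial^\infty V(\bar w)=\{0\}$. The zero vector
satisfies \eqref{sing}, with $v=0$. Conversely, \eqref{sing} gives
$v(1)=\alpha^*-\int_0^1A^Tv\,dt=0$. Then $v=0$ by the uniqueness in (F1), and
so $(\alpha^*,\theta^*)=0$.
\end{proof}

\section{Illustrative examples}

The first example shows that the assumptions we have dropped exclude natural
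problems. It is a variant of the vehicle model of
\cite[Example 1, p.~23]{Pontryagin} and \cite[Section 4]{AYY}, with a pointwise
bound on the force and with noise in the force only.

\begin{example}
Let $1\le p<\infty$, and minimize $x_1(1)^2+x_2(1)^2$ subject to
\[
\dot x_1=x_2,\qquad \dot x_2=u+\theta,\qquad x(0)=\alpha,\qquad
|u(t)|\le1\ \text{ a.e.}
\]
Here $L=0$,
$A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and
$B=C=\left(\begin{smallmatrix}0\\1\end{smallmatrix}\right)$, so (A1) and (A2)
hold. The control set has empty interior in $L^p$. The kernel condition (A3) of
\cite{AYY} fails too. It requires, among other things, that $C^Tv=0$ imply
$\int_0^1A^Tv\,dt=0$, which is false for $v\equiv(1,0)$.

Take $\bar\alpha=(0,2)$ and $\bar\theta=0$. For every admissible control,
\[
x_1(1)=2+\int_0^1(1-t)u(t)\,dt\ge\frac32,\qquad
x_2(1)=2+\int_0^1u(t)\,dt\ge1,
\]
with equality in both for $\bar u\equiv-1$. So $\bar u$ is optimal and
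$g'(\bar x(1))=(3,2)$. The solution of \eqref{adjoint} is $y(t)=(-3,\,3t-5)$.
Theorems~\ref{main} and~\ref{singular} give
$\partial V(\bar w)=\{(\alpha^*,\theta^*)\}$ with
\[
\alpha^*=(3,5),\qquad \theta^*(t)=5-3t,
\]
and $\partial^\infty V(\bar w)=\{0\}$.
\end{example}

The second example shows why it matters that Lemma~\ref{slope} differentiates
only along segments.

\begin{example}
Let $p=1$, $n=m=k=1$, $A=B=0$, $C=1$, $g=0$, $L=\sqrt{1+\theta^2}$ and
$\Uad=U$. Then (A1) and (A2) hold, every process is optimal for its parameter,
and
\[
V(\alpha,\theta)=J(x,u,\theta)=\int_0^1\sqrt{1+\theta(t)^2}\,dt .
\]
At $\bar w=0$ we have $y=0$. Thus $\partial V(0)=\{0\}$, and the G\^ateaux
derivative of $V$ is zero. However, the indicator function $\theta_\varepsilon$
of $[0,\varepsilon]$ satisfies
\[
V(0,\theta_\varepsilon)-V(0,0)=(\sqrt2-1)\,\|\theta_\varepsilon\|_1 .
\]
So neither $V$ nor $J$ is Fr\'echet differentiable at the origin. For $p=1$,
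therefore, Corollary~\ref{gateaux} cannot be strengthened to Fr\'echet
differentiability, and the Fr\'echet differentiability of $J$ invoked in
\cite[Lemma 3.2]{AYY} can fail. The formulas of \cite{AYY} remain true in this
case, by Theorems~\ref{main} and~\ref{singular}.
\end{example}

\end{document}
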